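# Space-time regularization with few projections per time step: sharp convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubba, Heikkilä, Labate and Ratti showed that $\ell^p$ regularization with cylindrical shearlets, $1<p<2$, recovers a moving target from $N$ random measurements per instant with expected Bregman error $O((\delta^2/N)^{1/3}+N^{-1})$. This bound ignores the number $\kappa$ of independently sampled time steps. We determine the worst-case error of their estimator, up to constants, in terms of $\delta$, $N$, $\kappa$ and the temporal resolution of the forward operator. Their summability condition is replaced by an $L^2$ bound, which the unsmoothed Radon transform satisfies. In particular, one noisy projection per time step suffices for consistency. The estimator is minimax optimal below an explicit noise threshold and polynomially suboptimal above it. There, a convex change of the mismatch term attains the minimax rate up to a logarithmic factor. We also obtain rates for $p=1$.

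## 1 Introduction

When an object moves during an X-ray scan, only a few projections can be recorded before it has changed. Each time step then poses a badly underdetermined problem, and information has to be shared across time. Algorithms that do so can produce useful reconstructions from a single projection per step [13, 16]. A convergence theory for dynamic tomography should therefore say what is gained by adding time steps.

Bubba, Heikkilä, Labate and Ratti [6] couple the time steps through the cylindrical shearlets of [11]. Their estimator is
$$
\hat f_\alpha=\operatorname*{argmin}_{f\in X}\Big\{\frac12\|\mathcal A_{\mathbf u}f-g^\delta_N\|^2+\frac\alpha p\|\Phi f\|_p^p\Big\}. \tag{1.1}
$$
Here $\Phi$ is a weighted cylindrical shearlet transform, $\mathcal A_{\mathbf u}$ samples the forward operator at $N$ random points per instant, and $\delta$ is the noise level. Their main theorem [6, Section 3.4] bounds the expected symmetric Bregman distance, for $1<p<2$, by a multiple of
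$$
(\delta^2/N)^{1/3}+N^{-1}. \tag{1.2}
$$
Its hypotheses follow from a source condition and a summability condition. The latter is checked for a Radon transform averaged in time and over detector cells. The bound (1.2) is the static one of [5, 7], and it gives no convergence when $N$ is fixed.

Here we draw the sampling points and the noise afresh in each of $\kappa$ time steps, as is done in the experiments of [6]. A number $M\in[1,\kappa]$ measures how finely the operator resolves time. Put $q=p/(p-1)$, $n=N\kappa$, $\sigma^2=\delta^2/n$, and
$$
\rho_1=(M^p\sigma^4)^{\frac1{p+4}}+Mn^{-\frac2p},\qquad
\rho_2=(M^{2/q}\sigma^2)^{\frac13},\qquad
\rho_3=(\sigma^2)^{\frac{2-p}{4-p}} .
$$
We prove that the worst-case errors, over all transforms $\Phi$ and operators satisfying our assumptions, have the following orders (Theorems 3, 6 and 8).

| Noise regime | Estimator (1.1), best $\alpha$ | Minimax |
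|---|---|---|
| $\sigma^2\le M^{1-4/p}$ | $\rho_1$ | $\rho_1$ |
| $M^{1-4/p}\le\sigma^2\le M^{-2/q}$ | $\rho_2$ | $\rho_3$, up to a power of $\log(3n)$ |

For the averaged operator of [6] we have $M=1$, and (1.2) improves to
$$
\big(\delta^2/(N\kappa)\big)^{2/(p+4)}+(N\kappa)^{-2/p}.
$$
For the Radon transform without averaging, (1.1) converges to every target in $X$ as $\kappa\to\infty$, even with $N=1$ and fixed noise (Corollary 5). Theorem 7 treats the case $p=1$, which was left open in [6].

Minimax rates for inverse learning in Hilbert spaces are due to Blanchard and Mücke [4]; see [3] for a survey. The Bregman analysis in [5, 7], which builds on [8], is the closest to ours and contains no lower bounds. More recently, minimax rates in norm were obtained for $\ell^1$ penalties under variational source conditions, with a Hilbert–Schmidt kernel and a bound on the effective dimension [2]. Bregman estimates for general convex penalties under an assumed approximation rate appear in [15]. Neither paper has a time variable. The dynamic theories in [14, 19] concern online methods and Lebesgue–Bochner spaces rather than rates under random sampling.

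The proofs in [5–7] evaluate the source element at the sampling points. We correct this Monte Carlo approximation one measurement at a time, using earlier measurements as control variates (cf. [18]). The correction is estimated by adapting the elliptical potential argument of online learning [1, 17] to $\ell^q$. Our modified mismatch term is inspired by the Dantzig selector [10] and by multiresolution estimators, whose Bregman error was studied in [12]. The minimax lower bound uses Assouad's method [20].

## 2 Cylindrical shearlet smoothness spaces

All spaces are real and the time interval is $(0,1)$. We write $\|\cdot\|_r$ for the norm of $\ell^r$, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_{L^r}=(\mathbb E\|\xi\|^r)^{1/r}$ for random variables.

### 2.1 The coefficient map

Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be the cylindrical shearlet system, and let $|\lambda|\ge-1$ be the scale of $\psi_\lambda$. We use two of its properties ([11], [6, Section 2.1]). It is a Parseval frame of $L^2(\mathbb R^3)$, and $\widehat\psi_\lambda$ vanishes at temporal frequencies $|\xi_3|>4^{|\lambda|}/2$.

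For a smoothness index $\beta\ge\beta_0=\frac54(2-p)$, put
$$
a=\frac{\beta-\beta_0}{2p},\qquad \Phi f=\big(4^{a|\lambda|}\langle f,\psi_\lambda\rangle\big)_{\lambda\in\Lambda}.
$$
Let $\Omega\subset\mathbb R^2$ be a bounded domain. The space $X$ of [6] consists of the $L^2$ functions supported in $\overline\Omega\times[0,1]$ for which $\|f\|_X=\|\Phi f\|_p$ is finite. The unweighted penalty corresponds to $a=0$.

Outside the motivating example, $X$ may be any Banach space with a linear isometry $\Phi$ into $\ell^p(\Lambda)$, where $\Lambda$ is countable. We assume $1<p<2$ except in Section 3.4.

### 2.2 The Bregman distance

Let $R(f)=\frac1p\|f\|_X^p$ and $\phi(s)=|s|^{p-1}\operatorname{sgn}s$. With $c=\Phi f$ and $c^\dagger=\Phi f^\dagger$, the symmetric Bregman distance is
$$
D_R(f,f^\dagger)=\langle\nabla R(f)-\nabla R(f^\dagger),f-f^\dagger\rangle=\sum_\lambda\big(\phi(c_\lambda)-\phi(c^\dagger_\lambda)\big)(c_\lambda-c^\dagger_\lambda). \tag{2.1}
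$$

**Lemma 1.** *Let $h=f-f^\dagger$, $D=D_R(f,f^\dagger)$ and $t\ge0$. Then $\|h\|_X\le C(D^{1/2}+D^{1/p})$, and*
$$
t\|h\|_X\le \tfrac14D+C(t^2+t^q),\qquad t\|h\|_X^{p/2}\le\tfrac14D+C\big(t^{4/(4-p)}+t^2\big).
$$
*The constant depends only on $p$ and on an upper bound for $\|f^\dagger\|_X$.*

*Proof.* Put $m_\lambda=|c^\dagger_\lambda|+|(\Phi h)_\lambda|$. When $m_\lambda>0$, the $\lambda$th term in (2.1) is at least $(p-1)m_\lambda^{p-2}(\Phi h)_\lambda^2$. Hölder's inequality gives
$$
(p-1)\|h\|_X^2\le D\,\|m\|_p^{2-p}\le D\,(\|f^\dagger\|_X+\|h\|_X)^{2-p}.
$$
Distinguishing whether or not $\|h\|_X\le\|f^\dagger\|_X$ proves the first claim. The others follow from it by Young's inequality. ∎

## 3 Regularizing a dynamic inverse problem sampled in many time steps

### 3.1 Dynamic inverse problems

Let $\mathcal U$ be a compact metric space with a Borel probability measure $\mu$, and let $\mathcal V$ be a separable Hilbert space. Set $\mathcal Z=L^2(0,1;\mathcal C(\mathcal U,\mathcal V))$. Divide $(0,1)$ into time steps $I_1,\dots,I_\kappa$ of equal length, and define
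$$
\|g\|_{\mathcal Z_\kappa}^2=\kappa\max_k\int_{I_k}\|g(t)\|^2_{\mathcal C(\mathcal U,\mathcal V)}\,dt .
$$
Then $\|g\|_{\mathcal Z}\le\|g\|_{\mathcal Z_\kappa}\le\min\{\sqrt\kappa\|g\|_{\mathcal Z},\|g\|_{L^\infty}\}$.

Each step contains $N$ measurements. Measurement $i\in\{1,\dots,n\}$ belongs to a step $I(i)$. It has a sampling path $u_i:I(i)\to\mathcal U$ and a noise path $\epsilon_i:I(i)\to\mathcal V$, both jointly measurable random processes. The following assumptions are in force throughout.

- **(O1)–(O2)** $\mathcal A:X\to\mathcal Z$ is linear, with norm at most 1.
- **(M1)** The paths $u_1,\dots,u_n,\epsilon_1,\dots,\epsilon_n$ are independent.
- **(M2)** For a.e. $t$, $u_i(t)$ has law $\mu$.
- **(M3)** For a.e. $t$, $\mathbb E\epsilon_i(t)=0$ and $\|\epsilon_i(t)\|_{L^r}\le\sqrt r$ for all $r\ge2$.

Each path may have arbitrary temporal dependence within its step. Condition (M3) is the sub-Gaussian assumption, up to normalization. The proofs in [6] treat the $N$ paths as independent, so their model is the case $\kappa=1$.

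The data space is $Y_N=\bigoplus_iL^2(I(i);\mathcal V)$, with $\|v\|^2=\frac1N\sum_i\int_{I(i)}\|v_i(t)\|_{\mathcal V}^2dt$. We regard each component $v_i$ as an element of $Y_N$. Put
$$
(S_{\mathbf u}g)_i(t)=g(t)(u_i(t)),\qquad \mathcal A_{\mathbf u}=S_{\mathbf u}\mathcal A,\qquad g_N^\delta=\mathcal A_{\mathbf u}f^\dagger+\delta\epsilon,\quad\delta>0 .
$$
The definitions and Minkowski's inequality give, for $r\ge 2$,
$$
\|S_{\mathbf u}g\|\le\|g\|_{\mathcal Z},\quad \|(S_{\mathbf u}g)_i\|\le\frac{\|g\|_{\mathcal Z_\kappa}}{\sqrt n},\quad \|\epsilon_i\|_{L^r}\le\sqrt{\frac rn},\quad\|\epsilon\|_{L^r}\le\sqrt r. \tag{3.1}
$$
The functional in (1.1) is continuous, coercive and strictly convex on a reflexive space. It therefore has a unique minimizer, which is measurable as in [6, Section 3].

Define $\mathcal A_\mu^*$ by $\langle\mathcal A_\mu^*w,f\rangle=\int_0^1\int_{\mathcal U}\langle w,\mathcal Af\rangle_{\mathcal V}\,d\mu\,dt$. We shall refer to three further conditions.

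- **(S1)** $\nabla R(f^\dagger)=\mathcal A_\mu^*w^\dagger$, where $\|w^\dagger\|_{\mathcal Z_\kappa}\le W$ and $W\ge1$.
- **(S2)** $\mathcal Af=\sum_\lambda(\Phi f)_\lambda a_\lambda$, where $\sum_\lambda\|a_\lambda\|_{\mathcal Z}^q\le C_q<\infty$.
- **(O3)** $\mathcal A=\mathcal B\Phi$ for a linear map $\mathcal B:\ell^2\to\mathcal Z$ with $\|\mathcal Bc\|_{\mathcal Z}\le\|c\|_2$ and $\|\mathcal Bc\|^2_{\mathcal Z_\kappa}\le M\|c\|_2^2$, where $1\le M\le\kappa$.

The first two are those of [6], where $a_\lambda$ is the image of the truncated atom $4^{-a|\lambda|}\psi_\lambda$. A bounded source element satisfies (S1) with $W$ independent of $\kappa$. In (O3), the first inequality implies the second with $M=\kappa$.

**Motivating Example, Step 1 (Radon transform).** Let $\overline\Omega$ lie in the centred disc of radius $\bar s$. Take $\mathcal U=S^1$ with the uniform measure, $\mathcal V=L^2(-\bar s,\bar s)$, and
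$$
(\mathcal Af)(t)(\theta)=\mathcal R_\theta f(\cdot,t),\qquad \mathcal R_\theta g(s)=\int g(s\theta+y\theta^\perp)\,dy .
$$

**Lemma 2.** *After division by a constant independent of $N$ and $\kappa$, this operator satisfies (O1)–(O3) on the cylindrical shearlet space. One can take $M=\kappa^{1-2a}$ if $0\le a<\frac12$, and $M=1$ if $a>\frac12$. For the averaged semi-discrete transform of [6], one can take $M=1$ for every $a\ge0$.*

*Proof.* By Cauchy–Schwarz, $\|\mathcal R_\theta g\|_{\mathcal V}^2\le2\bar s\|g\|_{L^2}^2$ for $g$ supported in the disc. Since rotations act continuously on $L^2$, the map $\theta\mapsto\mathcal R_\theta g$ is continuous.

For $c\in\ell^2$, let $F_j=\sum_{|\lambda|=j}c_\lambda\psi_\lambda$ and $F=\sum_j4^{-aj}F_j$. Define $\mathcal Bc$ as the transform of the restriction of $F$ to $\overline\Omega\times(0,1)$. The Parseval property gives $\mathcal A=\mathcal B\Phi$, $\|F\|_{L^2}\le4^a\|c\|_2$ and $\sum_j\|F_j\|^2_{L^2}\le\|c\|_2^2$. This proves the bound in $\mathcal Z$ and settles the case $a=0$.

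The temporal band limit gives $\|F_j(\cdot,t)\|_{L^2}^2\le4^j\|F_j\|_{L^2}^2$. Hence
$$
\int_{I_k}\|F(\cdot,t)\|^2_{L^2}\,dt\le\|c\|_2^2\sum_{j\ge-1}4^{-2aj}\min\{1,4^j/\kappa\}.
$$
The sum is $O(\kappa^{-2a})$ for $0<a<\frac12$ and $O(\kappa^{-1})$ for $a>\frac12$.

The averaged transform has finitely many components, each given by a bounded continuous kernel. It therefore maps $L^2$ boundedly into $L^\infty(0,1;\mathcal C(\mathcal U,\mathcal V))$, which proves the last claim. ∎

### 3.2 Sampled measurements: convergence rates

Implicit constants depend only on $p$ and $W$, and on $C_q$ when (S2) is used.

**Theorem 3.** *Let $1<p<2$ and assume (S1).*

*(a) Suppose that (O3) holds.*

- *If $\sigma^2\le M^{1-4/p}$, then*
$$
\mathbb E D_R(\hat f_\alpha,f^\dagger)\lesssim\rho_1=(M^p\sigma^4)^{\frac1{p+4}}+Mn^{-\frac2p}\quad\text{for }\alpha\simeq\rho_1.
$$
- *If $M^{1-4/p}\le\sigma^2\le M^{-2/q}$, then*
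$$
\mathbb E D_R(\hat f_\alpha,f^\dagger)\lesssim\rho_2=(M^{2/q}\sigma^2)^{\frac13}\quad\text{for }\alpha\simeq\rho_2.
$$

*(b) Suppose instead that (S2) holds and $\sigma\le1$. Then $\mathbb ED_R(\hat f_\alpha,f^\dagger)\lesssim\alpha$ for $\alpha\simeq\sigma^{2/3}+n^{-1}$.*

Part (b) is (1.2) with $N\kappa$ in place of $N$, so it contains that bound. Part (a) improves on (1.2) even in the least favourable case $M=\kappa$, where
$$
\rho_1=\Big(\frac{\delta^2}N\Big)^{\frac2{p+4}}\kappa^{-\frac{2-p}{p+4}}+N^{-\frac2p}\kappa^{-\frac{2-p}p},\qquad \rho_2=\Big(\frac{\delta^2}N\Big)^{\frac13}\kappa^{-\frac{2-p}{3p}} .
$$

The main step is to transfer the source condition to the sampled operator, absorbing the noise at the same time. In the first assertion below, $q$ need not be conjugate to $p$, and $p=1$ is allowed.

**Proposition 4.** *Assume (O3). Let $2<q<\infty$, $\vartheta\ge0$, $W\ge1$ and $\|w\|_{\mathcal Z_\kappa}\le W$. Put*
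$$
\nu=\frac{1+\vartheta^2}n,\qquad E=\min\{M^{2/q}\nu,\;M\nu^{2-2/q}\}.
$$
*There are random elements $\bar w\in Y_N$ and $z\in\ell^2$ such that*
$$
\mathcal A_\mu^*w=\mathcal A_{\mathbf u}^*(\bar w+\vartheta\epsilon)+\Phi^*z, \tag{3.2}
$$
$$
\mathbb E\|\bar w\|^2\le82W^2,\qquad(\mathbb E\|z\|_q^q)^{1/q}\le30q^4W\sqrt E .
$$
*Under (S2) instead of (O3), the same holds with $q=p/(p-1)$, $z\in\ell^q$ and $E=C_q^{2/q}\nu$.*

*Proof.* Dividing $w$ and $\vartheta$ by $W$ reduces the claim to $W=1$. Under (O3), let $a_\lambda$ be the image of the $\lambda$th unit vector under $\mathcal B$. In both cases define $(Gv)_\lambda=\langle v,S_{\mathbf u}a_\lambda\rangle$, so that $\mathcal A_{\mathbf u}^*=\Phi^*G$. Under (O3) we have $G=(S_{\mathbf u}\mathcal B)^*$, and (3.1) yields
$$
\|Gv\|_2\le\|v\|,\qquad\|Gv_i\|_2\le\sqrt{M/n}\,\|v_i\| . \tag{3.3}
$$

Let $\xi=S_{\mathbf u}w+\vartheta\epsilon$ and $\hat\xi_i=\xi_i/\|\xi_i\|$, with $0/0=0$. The $\hat\xi_i$ are orthogonal. The pair $(\|\xi_i\|,G\hat\xi_i)$ depends only on $(u_i,\epsilon_i)$, and
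$$
\|\xi_i\|_{L^{2q}}\le(1+\vartheta\sqrt{2q})/\sqrt n\le b:=\sqrt{4q\nu}.
$$
By (M1)–(M3), $\Phi^*\mathbb EG\xi=\mathcal A_\mu^*w$. Thus, for any random $\zeta\in Y_N$, identity (3.2) holds with
$$
\bar w=S_{\mathbf u}w-\zeta,\qquad z=\mathbb EG\xi-G\xi+G\zeta .
$$
We give one choice of $\zeta$ for each term in the minimum defining $E$.

*First choice.* Take $\zeta=0$, and put $g_{i\lambda}=(G\hat\xi_i)_\lambda$. Under (O3), Bessel's inequality gives $\sum_ig_{i\lambda}^2\le1$, and (3.3) gives $\sum_\lambda g_{i\lambda}^2\le M/n$. By Jensen's inequality,
$$
\sum_\lambda\Big(\sum_ig_{i\lambda}^2\|\xi_i\|^2\Big)^{q/2}\le\sum_\lambda\sum_ig_{i\lambda}^2\|\xi_i\|^q\le\frac Mn\sum_i\|\xi_i\|^q .
$$
Applying Lemma 9 of the appendix in each coordinate, we obtain
$$
(\mathbb E\|G\xi-\mathbb EG\xi\|_q^q)^{1/q}\le qM^{1/q}\max_i\|\xi_i\|_{L^q}. \tag{3.4}
$$
The right side is at most $2q^{3/2}(M^{2/q}\nu)^{1/2}$.

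Under (S2), we have $g_{i\lambda}^2\le\frac1N\int_{I(i)}\|a_\lambda(t)\|^2_{\mathcal C}\,dt$. These deterministic bounds sum over $i$ to $\|a_\lambda\|_{\mathcal Z}^2$. Lemma 9 and Minkowski's inequality give $\|z_\lambda\|_{L^q}\le qb\|a_\lambda\|_{\mathcal Z}$, which proves the last assertion.

*Second choice.* Apply Lemma 11 with
$$
x_i=\sqrt{n/M}\,G\hat\xi_i,\qquad b_i=\|\xi_i\|/b,\qquad K=(q^2\nu)^{-1}\le n .
$$
With the resulting weights $\omega_i$, set $\zeta=b\sum_i\omega_i\hat\xi_i$. Then $\mathbb E\|\zeta\|^2\le10qKb^2=40$, so $\mathbb E\|\bar w\|^2\le82$. Moreover,
$$
(\mathbb E\|z\|_q^q)^{1/q}\le b\sqrt{M/n}\cdot15q^2\big(nK^{2/q-1}\big)^{1/2}\le30q^4\big(M\nu^{2-2/q}\big)^{1/2}.\qquad∎
$$

*Proof of Theorem 3.* Let $h=\hat f_\alpha-f^\dagger$ and $\hat r=\mathcal A_{\mathbf u}^*(\delta\epsilon-\mathcal A_{\mathbf u}h)/\alpha$. The optimality condition is $\hat r=\nabla R(\hat f_\alpha)$. For any $w$ with $\|w\|_{\mathcal Z_\kappa}\le W$, Proposition 4 with $\vartheta=\delta/\alpha$ gives
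$$
\langle\hat r-\mathcal A_\mu^*w,h\rangle=-\frac{\|\mathcal A_{\mathbf u}h\|^2}\alpha-\langle\bar w,\mathcal A_{\mathbf u}h\rangle-\langle z,\Phi h\rangle\le\frac\alpha4\|\bar w\|^2+\|z\|_q\|h\|_X. \tag{3.5}
$$
Put $d=\|\nabla R(f^\dagger)-\mathcal A_\mu^*w\|_{X^*}$. Lemma 1, with $t=\|z\|_q+d$, yields
$$
\mathbb ED_R(\hat f_\alpha,f^\dagger)\le C\big(W^2(\alpha+E)+W^qE^{q/2}+d^2+d^q\big),\qquad\nu=\frac1n+\frac{\sigma^2}{\alpha^2}. \tag{3.6}
$$
Here $C$ depends only on $p$ and a bound for $\|f^\dagger\|_X$. Under (S1) we take $w=w^\dagger$. Then $d=0$ and $\|f^\dagger\|_X^{p-1}=\|\mathcal A_\mu^*w^\dagger\|_{X^*}\le W$. All the stated choices satisfy $\alpha\lesssim1$, so it remains to show $E\lesssim\alpha$.

For $\alpha\simeq\rho_1$ we have $M\sigma^{4/p}\lesssim\alpha^{1+4/p}$, and therefore
$$
E\le M\nu^{2/p}\le2Mn^{-2/p}+2M(\sigma/\alpha)^{4/p}\lesssim\alpha .
$$
In the second regime, $M^{2/q}/n\le M^{1-2/p}\le\rho_2$. Hence $E\le M^{2/q}/n+\rho_2^3/\alpha^2\lesssim\alpha$. In part (b), $E\lesssim\nu\lesssim\alpha$. ∎

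**Remark (convex constraints).** Theorem 3 remains true if (1.1) is minimized over a closed convex set containing $f^\dagger$, such as the non-negative functions. With $\hat r=\nabla R(\hat f_\alpha)$, the variational inequality gives "$\le$" in place of the equality in (3.5).

Convergence itself needs no source condition.

**Corollary 5.** *Assume (O3), and assume that $\mathcal Af=0$ $(dt\otimes\mu)$-a.e. only for $f=0$. Fix $N\ge1$ and $\delta>0$, and let $\alpha=\kappa^{-(2-p)/(3p)}$. Then $\mathbb E\|\hat f_\alpha-f^\dagger\|_X^p\to0$ as $\kappa\to\infty$, for every $f^\dagger\in X$.*

*Proof.* Since $M\le\kappa$, we have $E\le\kappa^{1-2/p}(1+\delta^2/\alpha^2)\to0$. For a fixed $w$ that is continuous on $[0,1]\times\mathcal U$, the bound $W$ is independent of $\kappa$. So (3.6) gives $\limsup\mathbb ED_R\le C(d^2+d^q)$.

An element of $X$ annihilated by all such $\mathcal A_\mu^*w$ is zero. By reflexivity these functionals are dense in $X^*$, so $d$ can be made arbitrarily small. Lemma 1 finishes the proof. ∎

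**Motivating Example, Step 2 (one projection per time step).** The Radon transform is injective, so Corollary 5 applies with $N=1$. Take $p=\frac32$, as in the experiments of [6], with fixed noise and a bounded source element. Theorem 3 gives the rate $\kappa^{-1/9}$ for the unweighted penalty and $\kappa^{-4/11}$ when $a>\frac12$.

For the unweighted penalty, the restriction $p<2$ is essential. At $p=2$ the problem decouples in time, and $\hat f_\alpha(\cdot,t)$ is a single backprojection. The mean squared $L^2$ error is then at least
$$
\iint\operatorname{dist}\big(f^\dagger(\cdot,t),\operatorname{ran}\mathcal R_\theta^*\big)^2\,d\mu(\theta)\,dt,
$$
whatever the values of $\kappa$ and $\alpha$.

### 3.3 A modified mismatch term

Above the threshold $M^{1-4/p}$, it pays to ignore residuals whose backprojections have only small coefficients. With $G=(S_{\mathbf u}\mathcal B)^*$, define
$$
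\mathcal K=\{v\in Y_N:\|Gv\|_\infty\le\tau\},\qquad
\tilde f=\operatorname*{argmin}_{f\in X}\Big\{\frac12\operatorname{dist}(g_N^\delta-\mathcal A_{\mathbf u}f,\mathcal K)^2+\alpha R(f)\Big\}.
$$
The set $\mathcal K$ is closed, convex and symmetric, so this problem is again strictly convex and uniquely solvable.

**Theorem 6.** *Assume (O3) and (S1). Let $\tau=15\sigma\log^{3/2}(3n)$ and $\alpha=\tau^{2(2-p)/(4-p)}$. If $\tau\le1$, then*
$$
\mathbb ED_R(\tilde f,f^\dagger)\lesssim\big(\sigma^2\log^3(3n)\big)^{\frac{2-p}{4-p}}+Mn^{-\frac2p}.
$$

*Proof.* Apply (3.4) to $\xi=\epsilon$, with the exponent $r=2\log(3n)$. Since $M^{1/r}\le\sqrt e$, we get
$$
(\mathbb E\|G\delta\epsilon\|_r^r)^{1/r}\le\sqrt e\,r^{3/2}\sigma\le\tau/e.
$$
Hence $\mathbb P(\delta\epsilon\notin\mathcal K)\le e^{-r}\le n^{-2}$. Put $\epsilon'=\delta\epsilon\,\mathbf 1_{\{\delta\epsilon\notin\mathcal K\}}$. Cauchy–Schwarz and (3.1) give $\mathbb E\|\epsilon'\|^2\le4\sigma^2\le4\alpha^2$.

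Let $P$ be the metric projection onto $\mathcal K$, and set
$$
h=\tilde f-f^\dagger,\quad v=\delta\epsilon-\mathcal A_{\mathbf u}h,\quad\tilde w=(v-Pv)/\alpha,\quad y=\delta\epsilon-\epsilon'-Pv .
$$
The optimality condition is $\nabla R(\tilde f)=\mathcal A_{\mathbf u}^*\tilde w$. Both $\delta\epsilon-\epsilon'$ and $Pv$ lie in $\mathcal K$, so
$$
\|Gy\|_\infty\le2\tau,\qquad\langle\tilde w,y\rangle\le0,\qquad\mathcal A_{\mathbf u}h=y+\epsilon'-\alpha\tilde w .
$$
Interpolating between $\ell^\infty$ and $\ell^2$ and using (3.3), we find
$$
\|y\|^2\le\langle Gy,\Phi h\rangle+\|y\|\|\epsilon'\|\le(2\tau)^{1-2/q}\|y\|^{2/q}\|h\|_X+\|y\|\|\epsilon'\| .
$$
One of the last two terms is at least $\|y\|^2/2$. It follows that
$$
\|y\|\le2\|\epsilon'\|+2\tau^{1-p/2}\|h\|_X^{p/2}.
$$

Now take $\bar w,z$ from Proposition 4 with $w=w^\dagger$ and $\vartheta=0$, so that $E\le Mn^{-2/p}\le1$. Then
$$
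\begin{aligned}
D_R(\tilde f,f^\dagger)&=\langle\tilde w-\bar w,\;y+\epsilon'-\alpha\tilde w\rangle-\langle z,\Phi h\rangle\\
&\le\frac{\|\epsilon'+\alpha\bar w\|^2}{4\alpha}+\|\bar w\|(\|y\|+\|\epsilon'\|)+\|z\|_q\|h\|_X\\
&\le2\alpha\|\bar w\|^2+\frac{2\|\epsilon'\|^2}\alpha+2\tau^{1-p/2}\|\bar w\|\|h\|_X^{p/2}+\|z\|_q\|h\|_X .
\end{aligned}
$$
Apply Lemma 1 to the last two terms. Since $4/(4-p)\le2$, only the second moment of $\|\bar w\|$ is needed, and
$$
\mathbb ED_R(\tilde f,f^\dagger)\lesssim\alpha+\tau^{2(2-p)/(4-p)}+\tau^{2-p}+E\lesssim\alpha+E.\qquad∎
$$

When $\sigma^2\ge M^{1-4/p}$, we have $Mn^{-2/p}\le M^{1-2/p}\le\rho_3$. The bound is then $\rho_3$ up to the logarithm. In the unweighted example of Step 2, the exponent improves from $1/9$ to $1/5$.

### 3.4 Extension: $p=1$

Let $R(f)=\|\Phi f\|_1$, and read (S1) as $\mathcal A_\mu^*w^\dagger\in\partial R(f^\dagger)$. For any measurable minimizer $\hat f_\alpha$ of (1.1), the functional $\hat r$ defined above belongs to $\partial R(\hat f_\alpha)$. We use these two subgradients in $D_R$.

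**Theorem 7.** *Assume (O3) and (S1). Put*
$$
\rho=(\sqrt M\sigma^2)^{1/3}+\sqrt M/n,\qquad\alpha=800\,W\rho\log^4(3n).
$$
*If $\alpha\le\frac16$, then $\mathbb ED_R(\hat f_\alpha,f^\dagger)\le C(W^2+\|f^\dagger\|_X)\alpha$, with an absolute constant $C$.*

Up to logarithms, this is (1.2) with $N$ replaced by $N\kappa/\sqrt M\ge N\sqrt\kappa$.

*Proof.* Use Proposition 4 with $q=2\log(3n)$ and $\vartheta=\delta/\alpha$. Let $(\bar w,z)$ correspond to $w=w^\dagger$, and $(\bar w_0,z_0)$ to $w=0$. As $\nu\ge1/n$ and $\alpha\ge\rho$, we have $E\le eM\nu^2\le e\rho^2$. So $\|z\|_q$ and $\|z_0\|_q$ have $L^q$ norm at most $\alpha$. Both are at most $\frac12$ outside an event of probability at most $2(2\alpha)^q\le n^{-2}$.

Outside that event, apply (3.5) with $w=0$. Since $\langle\hat r,h\rangle\ge\|h\|_X-2\|f^\dagger\|_X$, we obtain $\|h\|_X\le4\|f^\dagger\|_X+\frac\alpha2\|\bar w_0\|^2$. Applying (3.5) with $w=w^\dagger$ then gives
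$$
D_R\le\tfrac\alpha4(\|\bar w\|^2+\|\bar w_0\|^2)+4\|f^\dagger\|_X\|z\|_q,
$$
whose expectation is of the required size.

On the exceptional event, compare the functional at $\hat f_\alpha$ and at $f^\dagger$. This gives $D_R\le2\|h\|_X\le4\|f^\dagger\|_X+\delta^2\|\epsilon\|^2/\alpha$. By Cauchy–Schwarz, the event contributes at most $4\|f^\dagger\|_Xn^{-2}+4\sigma^2/\alpha$. This suffices because $\alpha\ge1/n$ and $\alpha^3\ge\sigma^2$. ∎

## 4 Optimality of the rates

Fix $1<p<2$, $N$, $\kappa$, $M\in[1,\kappa]$ and $0<\sigma\le1$. An *instance* is a choice of spaces, maps $\Phi$ and $\mathcal A$, and sampling and noise laws satisfying (O1)–(O3) and (M1)–(M3) with these parameters. Let $\mathcal F$ be its set of targets satisfying (S1) with $W=1$. Constants in this section depend only on $p$.

**Theorem 8.** *(a) There is an instance in which every estimator $\hat f$ satisfies*
$$
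\sup_{f^\dagger\in\mathcal F}\mathbb ED_R(\hat f,f^\dagger)\ge\begin{cases}c\rho_1,&\sigma^2\le M^{1-4/p},\\ c\rho_3,&\sigma^2\ge M^{1-4/p}.\end{cases}
$$
*(b) If $M^{1-4/p}\le\sigma^2\le M^{-2/q}$, there are an instance and $f^\dagger\in\mathcal F$ such that*
$$
\mathbb P\Big(\inf_{\alpha>0}D_R(\hat f_\alpha,f^\dagger)\ge c\rho_2\Big)\ge\frac12 .
$$
*In both parts, $\Phi$ is the analysis operator of a Parseval frame.*

Part (b) covers every data-dependent choice of $\alpha$. The gap between the two rates is
$$
\rho_2/\rho_3=(\sigma^2M^{4/p-1})^{\frac{2(p-1)}{3(4-p)}}.
$$

### 4.1 Construction

Choose integers $1\le l\le M$ and $m\ge1$, and a number $0<\rho\le1$. Put $K=lm$ and
$$
s_0=\tfrac12,\qquad s_1=\dots=s_K=\tfrac12K^{-1/p},\qquad s_*=\Big(1-\sum_{j=0}^Ks_j^2\Big)^{1/2}.
$$
For $f=(y,x_0,\dots,x_K)\in X=\mathbb R^{K+2}$, let $\Phi f$ have the entries $s_*y$ and $(s_jy\pm x_j)/\sqrt2$, for $0\le j\le K$. Then $\|\Phi f\|_2=|f|$.

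Form $l$ disjoint blocks of $\lfloor\kappa/l\rfloor$ time steps. Their common length $b$ satisfies $\frac12\le lb\le1$. Let $\mathcal U=\{1,\dots,m\}$ with uniform $\mu$, and let $\mathcal V=\mathbb R^3$. Number the *cells*, that is, the sets (block)$\,\times\{u\}$, by $j=1,\dots,K$. Define
$$
(\mathcal Af)(t)(u)=(y,\sqrt\rho\,x_0,\sqrt l\,x_j)\quad\text{on cell }j,
$$
with third component zero outside the blocks. Then $\|\mathcal Af\|_{\mathcal Z}\le|f|$ and $\|\mathcal Af\|^2_{\mathcal Z_\kappa}\le l|f|^2$. So (O1)–(O3) hold, with $\mathcal B=\mathcal A\Phi^{\mathsf T}$. Let each $u_i$ and $\epsilon_i$ be constant in time. The first two components of $\epsilon_i$ are zero and the third is standard Gaussian.

We consider targets of the form
$$
y^\dagger=c_0,\qquad x_j^\dagger=c_0s_j\omega_j,\qquad \omega_0=\tfrac12\sqrt\rho,\qquad|\omega_j|\le\bar\omega:=\tfrac12\sqrt l\,K^{-1/p}\quad(j\ge1),
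$$
where $c_0^{p-1}=\frac14$. Note that $\bar\omega\le\frac12$. Differentiation gives $0\le\partial_yR(f^\dagger)\le\frac14(1+2\sum_js_j^p)\le\frac34$ and
$$
\partial_{x_j}R(f^\dagger)=\tfrac14\,2^{-p/2}s_j^{p-1}\big[(1+\omega_j)^{p-1}-(1-\omega_j)^{p-1}\big]. \tag{4.1}
$$
The modulus of the bracket lies between $(p-1)|\omega_j|$ and $2|\omega_j|$. A source element is
$$
w^\dagger=\Big(\partial_yR,\ \rho^{-1/2}\partial_{x_0}R,\ \frac m{b\sqrt l}\,\partial_{x_j}R\Big)(f^\dagger)\quad\text{on cell }j,
$$
again with third component zero outside the blocks. Its components are bounded by $\frac34$, $\frac14$ and $m\sqrt l\,K^{-1/q}\bar\omega=\frac12$. Thus all these targets belong to $\mathcal F$.

Let $D_j$ be the contribution of the $j$th pair of coefficients to (2.1). There are $\eta_0,C>0$ such that, for $\eta\le\eta_0$,
$$
D_j\le\eta^2s_j^p\ \Longrightarrow\ |x_j-x_j^\dagger|\le C\eta s_j,\quad|\partial_{x_j}R(f)-\partial_{x_j}R(f^\dagger)|\le C\eta s_j^{p-1}. \tag{4.2}
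$$
To see this, divide the two coefficients by $s_j/\sqrt2$. Their true values $e^\dagger$ then lie in $[c_0/2,3c_0/2]$. The quantity $(\phi(e)-\phi(e^\dagger))(e-e^\dagger)$ increases as $e$ moves away from $e^\dagger$. For small $\eta_0$, the hypothesis therefore forces $e\in[c_0/4,2c_0]$. On that interval $\phi'\simeq1$, which gives (4.2).

### 4.2 Proof of Theorem 8

*(a)* Take $\rho=1$, and let $\omega_1,\dots,\omega_K$ be independent and uniform on $\{\pm\bar\omega\}$. Put $K_*=(l^2/\sigma^2)^{p/(p+4)}$. Choose the least $m\ge1$ for which $K\ge\min\{2n,K_*\}$.

Condition on the sampling points and on all signs but the $j$th. The data depend on $\omega_j$ only through the $n_j$ measurements in cell $j$. These are Gaussian, with mean $\pm c_0\bar\omega^2$ and variance $\delta^2$. Any guess of the sign therefore fails with probability at least $\mathbb P(\mathcal N(0,1)>c_0\bar\omega^2\sqrt{n_j}/\delta)$.

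Since $\mathbb En_j\le n/K$, we have $n_j<2n/K$ with probability at least $\frac12$. On this event, $n_j=0$ if $K\ge2n$. If instead $K\ge K_*$, then
$$
\bar\omega^4n_j/\delta^2\le l^2K^{-1-4/p}/(8\sigma^2)\le\tfrac18 .
$$
Hence $\hat x_j\omega_j\le0$ with probability bounded below by an absolute constant. When this happens, $|\hat x_j-x_j^\dagger|\ge c_0s_j\bar\omega$, and (4.2) gives $D_j\gtrsim\bar\omega^2/K$. Summing over $j$ shows that the Bayes risk is at least $c\,lK^{-2/p}$.

If $\sigma^2\le l^{1-4/p}$, then $K_*\ge l$, and so $K\le2\min\{2n,K_*\}$. The risk is then at least
$$
c\big((l^p\sigma^4)^{1/(p+4)}+ln^{-2/p}\big).
$$
In the first regime, take $l=\lfloor M\rfloor$ to obtain $c\rho_1$. In the second, take $l=\lfloor\sigma^{-2p/(4-p)}\rfloor\in[1,M]$ to obtain $c\rho_3$.

*(b)* Take $m=1$, $K=l=\lfloor M\rfloor$, $\rho=\rho_2$, and $\omega_j=0$ for $j\ge1$. In this regime $M^{1-2/p}\le\rho\le1$. Up to an additive constant, the mismatch term is
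$$
\tfrac12(y-c_0)^2+\tfrac\rho2(x_0-x_0^\dagger)^2+\tfrac{lb}2\sum_{j\ge1}(x_j-\zeta_j)^2 ,
$$
where the $\zeta_j$ are centred Gaussians of variance $\sigma^2/(lb)\ge\sigma^2$.

Suppose that $D_R(\hat f_\alpha,f^\dagger)\le\eta^2\rho$ for some $\alpha>0$, where $\eta$ is a small constant. Then $D_j\le(3\eta\sqrt\rho)^2s_j^p$ for $j=0$ and for at least half of the indices $j\ge1$.

The optimality condition in $x_0$ reads $\alpha\,\partial_{x_0}R(\hat f_\alpha)=\rho(x_0^\dagger-\hat x_0)$. By (4.1) and (4.2), it gives $\alpha(c-C\eta)\sqrt\rho\le C\eta\rho^{3/2}$. Thus $\alpha\le\rho$ if $\eta$ is small enough.

For $j\ge1$, the condition reads $lb(\zeta_j-\hat x_j)=\alpha\,\partial_{x_j}R(\hat f_\alpha)$. For the indices selected above, (4.2) now gives
$$
|\zeta_j|\le C\eta\sqrt\rho\,\big(l^{-1/p}+\rho\,l^{-1/q}\big)\le C'\eta\rho^{3/2}M^{-1/q}=C'\eta\sigma .
$$
The second inequality uses $\rho\ge M^{1-2/p}$. Each event $\{|\zeta_j|\le C'\eta\sigma\}$ has probability at most $C'\eta$ and does not involve $\alpha$. By Markov's inequality, at least half of them occur with probability at most $2C'\eta$. Choosing $\eta\le1/(4C')$ completes the proof. ∎

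## 5 Discussion and conclusions

For $p<2$, independently sampled time steps improve the reconstruction even when the operator does no averaging in time and the penalty carries no smoothness weights. The temporal resolution $M$ determines the size of the gain. It also determines the noise level above which the quadratic mismatch term ceases to be optimal.

The lower bounds concern the whole class of frames and operators allowed by the theorems. A particular pair, such as cylindrical shearlets with the Radon transform, may admit faster rates. We have not determined whether the logarithm in Theorem 6 is necessary, and we give no lower bound for $p=1$. As in [6], the noise takes values in $\mathcal V$, which excludes white noise on a continuous detector.

## Appendix A. Ancillary results for Section 3

Here $2<q<\infty$ is arbitrary, $p=q/(q-1)$, and $\gamma=1-2/q=2/p-1$.

**Lemma 9.** *Let $y_1,\dots,y_n\in L^q$ be real random variables adapted to a filtration with conditional expectations $\mathbb E_i$. Then*
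$$
\Big\|\sum_i(y_i-\mathbb E_{i-1}y_i)\Big\|_{L^q}\le q\,\Big\|\Big(\sum_iy_i^2\Big)^{1/2}\Big\|_{L^q}.
$$

*Proof.* For $g\in L^p$, put $d_i=\mathbb E_ig-\mathbb E_{i-1}g$. Burkholder's square function inequality [9] states that $\|(\sum_id_i^2)^{1/2}\|_{L^p}\le(q-1)\|g\|_{L^p}$. Also $\mathbb E[g\sum_i(y_i-\mathbb E_{i-1}y_i)]=\mathbb E\sum_iy_id_i$. The claim follows from Cauchy–Schwarz, Hölder and duality. ∎

The next lemma is a weighted form of the counting version of the elliptical potential lemma [17, Chapter 19].

**Lemma 10.** *Let $\|x_i\|_2\le1$ for $1\le i\le n$, let $S\in\ell^q$ be non-negative, and let $\eta>0$. Put $\Delta=\|S\|_q^{q-2}$, $|x|_S^2=\sum_\lambda S_\lambda^{q-2}x_\lambda^2$ and*
$$
\varrho_i=\min_{v\in\mathbb R^{i-1}}\Big\{\Big|x_i-\sum_{j<i}v_jx_j\Big|_S^2+\eta|v|^2\Big\}.
$$
*Then, for every real $0<K\le n$,*
$$
\Big(\frac1n\sum_i\varrho_i^p\Big)^{1/p}\le9q\,\big(\Delta K^{-\gamma}+\eta K/n\big).
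$$

*Proof.* Let $\varrho$ be the $m$th largest of the $\varrho_i$, and let $J$ index the $m$ largest. Put $\eta'=\max\{\eta,\varrho\}$. Let $\Gamma$ be the Gram matrix of $(x_i)_{i\in J}$ for $|\cdot|_S$.

The matrix $\Gamma+\eta'I$ is the Gram matrix of the vectors $(x_i,\sqrt{\eta'}e_i)$, $i\in J$, where the $e_i$ are orthonormal. Each of these has squared distance at least $\eta'+\varrho_i$ from the span of its predecessors. Hence
$$
\log\det(I+\Gamma/\eta')\ge m\log(1+\varrho/\eta')\ge(\log2)\,m\varrho/\eta' .
$$

For an upper bound, put $t_\lambda=\sum_{i\in J}x_{i\lambda}^2$ and $\theta=p/2$, so that $\sum_\lambda t_\lambda\le m$. On finitely many coordinates, use $\det(I+UU^{\mathsf T})=\det(I+U^{\mathsf T}U)$ and Hadamard's inequality, and then pass to the limit. With $\log(1+x)\le2x^\theta$ and Hölder's inequality, this gives
$$
\log\det(I+\Gamma/\eta')\le\sum_\lambda\log\big(1+S_\lambda^{q-2}t_\lambda/\eta'\big)\le2(\Delta m/\eta')^\theta .
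$$
Consequently $\varrho\le3\Delta^\theta(\eta'/m)^{1-\theta}$.

Note that $1-\theta=\gamma\theta$. If $\eta'=\varrho$, it follows that $\varrho\le9\Delta m^{-\gamma}$. If $\eta'=\eta$, then
$$
\varrho\le3(n/m)^{1-\theta}(\Delta K^{-\gamma})^\theta(\eta K/n)^{1-\theta}.
$$
In both cases $\varrho\le9(n/m)^\gamma(\Delta K^{-\gamma}+\eta K/n)$. Finally, $\frac1n\sum_m(n/m)^{\gamma p}\le\int_0^1x^{p-2}dx\le q$. ∎

**Lemma 11.** *Let $(b_i,x_i)$, $1\le i\le n$, be independent random elements of $\mathbb R\times\ell^2$ with $\|x_i\|_2\le1$ and $\mathbb E|b_i|^{2q}\le1$. For every real $0<K\le n$, there is a random $\omega\in\mathbb R^n$ such that $\mathbb E|\omega|^2\le10qK$ and*
$$
\Big(\mathbb E\Big\|\sum_i\big(b_ix_i-\mathbb E[b_ix_i]\big)-\sum_i\omega_ix_i\Big\|_q^q\Big)^{1/q}\le15q^2(nK^{-\gamma})^{1/2}.
$$

*Proof.* Put $Q^2=nK^{-\gamma}$, $\eta=(3qQ)^q/(qK)$ and $S_0=0$. For $v\in\mathbb R^{i-1}$ write $y_i(v)=b_ix_i-\sum_{j<i}v_jx_j$. Recursively, let $v^i$ minimize
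$$
\frac2q\sum_\lambda\big(S_{i-1,\lambda}^2+y_i(v)_\lambda^2\big)^{q/2}+\eta|v|^2, \tag{A.1}
$$
and set $y_i=y_i(v^i)$ and $S_{i\lambda}=(S_{i-1,\lambda}^2+y_{i\lambda}^2)^{1/2}$. By strong convexity, the minimizer is unique and depends continuously on the first $i$ pairs. Thus $v^i$ and $y_i$ are adapted to the natural filtration.

At $v^i$, the gradient of (A.1) equals that of the convex quadratic $|y_i(v)|_{S_i}^2+\eta|v|^2$, with $S_i$ held fixed. So $v^i$ minimizes this quadratic as well. Let $\varrho_i$ be as in Lemma 10 with $S=S_n$. Convexity of $x\mapsto x^{q/2}$ and the inequality $S_i\le S_n$ give
$$
\frac2q\big(\|S_i\|_q^q-\|S_{i-1}\|_q^q\big)+\eta|v^i|^2\le|y_i|_{S_i}^2+\eta|v^i|^2\le b_i^2\varrho_i .
$$

Write $\Sigma=\|S_n\|_q$, $V=\sum_i|v^i|^2$ and $\bar b=(\frac1n\sum_i|b_i|^{2q})^{1/(2q)}$. Sum over $i$, and apply Hölder's inequality and Lemma 10 to each realization:
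$$
\frac2q\Sigma^q+\eta V\le9q\bar b^2\big(Q^2\Sigma^{q-2}+\eta K\big).
$$
Distinguishing whether or not $\Sigma\ge3q\bar bQ$ shows that $9q\bar b^2Q^2\Sigma^{q-2}\le\frac1q\Sigma^q+\frac1q(3q\bar bQ)^q$. After division by $\eta K$, we obtain
$$
\Big(\frac\Sigma{3qQ}\Big)^q+\frac VK\le\bar b^q+9q\bar b^2 .
$$
Since $\mathbb E\bar b^{2q}\le1$, the right side has expectation at most $10q$. Therefore $\mathbb EV\le10qK$ and $\|\Sigma\|_{L^q}\le(10q)^{1/q}\,3qQ\le15qQ$.

Extend each $v^i$ by zeros to $\mathbb R^n$, and set $\omega=\sum_i(v^i-\mathbb E_{i-1}v^i)$. Orthogonality of martingale differences gives $\mathbb E|\omega|^2\le\mathbb EV$. Since $x_j$ is known at time $i-1$ for $j<i$, independence gives
$$
\sum_i(y_i-\mathbb E_{i-1}y_i)=\sum_i\big(b_ix_i-\mathbb E[b_ix_i]\big)-\sum_j\omega_jx_j .
$$
By Lemma 9 in each coordinate, the expected $q$th power of the $\ell^q$ norm of this sum is at most $q^q\,\mathbb E\Sigma^q\le(15q^2Q)^q$. ∎

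## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24, 2011.
2. Abhishake, T. A. Bubba, T. Helin and L. Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.
3. Abhishake, T. Helin and N. Mücke. Statistical inverse learning problems with random observations. arXiv:2312.15341, 2023.
4. G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18:971–1013, 2018.
5. T. A. Bubba, M. Burger, T. Helin and L. Ratti. Convex regularization in statistical inverse learning problems. *Inverse Probl. Imaging* 17:1193–1225, 2023.
6. T. A. Bubba, T. Heikkilä, D. Labate and L. Ratti. Regularization with optimal space-time priors. *SIAM J. Imaging Sci.* 18:1563–1600, 2025. arXiv:2405.06337.
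7. T. A. Bubba and L. Ratti. Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography. *Inverse Problems* 38:054001, 2022.
8. M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems* 20:1411–1421, 2004.
9. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158:75–94, 1988.
10. E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35:2313–2351, 2007.
11. G. R. Easley, K. Guo, D. Labate and B. R. Pahari. Optimally sparse representations of cartoon-like cylindrical data. *J. Geom. Anal.* 31:8926–8946, 2021.
12. K. Frick, P. Marnitz and A. Munk. Shape constrained regularisation by statistical multiresolution for inverse problems: asymptotic analysis. arXiv:1003.3323.
13. B. Iskender, M. L. Klasky and Y. Bresler. RED-PSM: regularization by denoising of partially separable models for dynamic imaging. *Proc. ICCV*, 2023.
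14. J. Jauhiainen, Y. Nabou and T. Valkonen. Dynamic inverse problems: online regularisation theory. arXiv:2605.26022, 2026.
15. D. K. Joseph and M. P. Rajan. Regularization of statistical inverse problems on non-reflexive Banach spaces. arXiv:2608.17533, 2026.
16. A. Kadu, F. Lucka and K. J. Batenburg. Single-shot tomography of discrete dynamic objects. arXiv:2311.05269, 2023.
17. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
18. F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56:1168–1186, 2019.
19. G. Sarnighausen, T. Hohage, M. Burger, A. Hauptmann and A. Wald. Regularization for time-dependent inverse problems: geometry of Lebesgue–Bochner spaces and algorithms. arXiv:2506.11291, 2025.
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
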